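\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\MaxCSP}{\textsc{Max\ CSP}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\val}{val}
\renewcommand{\epsilon}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Inapproximability of Submodular Maximization\\ from a Lipschitz Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We prove that maximizing a sum of nonnegative submodular functions of
  constant arity is Unique Games-hard to approximate to within a factor
  $0.664$, even when the functions are symmetric. This improves both the
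  factor $0.695$ for general functions and the factor $0.739$ for
  symmetric functions of Austrin (APPROX 2010). Given the recently
  announced proof of the Unique Games Conjecture, the result is an
  NP-hardness under deterministic reductions. It holds already for the
  problem of splitting the terminals of a network into sources and sinks
  so as to maximize the flow.
\end{abstract}

\section{Introduction}

Let $U$ be a finite set. A function $F: 2^U \to \R^+$ is
\emph{submodular} if
$$
F(S \cup T) + F(S \cap T) \le F(S) + F(T)
$$
for all $S,T \subseteq U$, and \emph{symmetric} if $F(S) = F(U \setminus
S)$ for all $S$. We study the problem of finding a set on which $F$ is as
large as possible. An algorithm is an $\alpha$-approximation if the set
it returns always has value at least $\alpha \cdot \max_S F(S)$.

When $F$ is given by a value oracle, the best possible factor is $1/2$.
Feige, Mirrokni and Vondr\'ak \cite{FMV} showed that $1/2+\epsilon$
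requires exponentially many queries, even for symmetric functions. The
factor $1/2$ was achieved by Buchbinder, Feldman, Naor and Schwartz
\cite{BFNS}, and deterministically by Buchbinder and Feldman \cite{BF}.

An oracle lower bound does not apply to functions that are given
explicitly. A basic explicit form is a constraint satisfaction problem
(CSP). For a fixed $f: \{0,1\}^k \to \R^+$, an instance of $\MaxCSP^+(f)$
is a list of tuples $C_1,\ldots,C_m \in [n]^k$, and the goal is to
maximize
$$
F(x) = \frac1m \sum_{j=1}^m f(x_{C_j})
$$
over $x \in \{0,1\}^n$. Here $x_C$ is the $k$-bit string read from $x$ at
the positions $C$, and no negations are allowed. If $f$ is submodular or
symmetric then so is $F$. Maximum cut is the best known example.

For explicit functions, Feige et al.\ \cite{FMV} proved NP-hardness of
the factors $3/4+\epsilon$ in general and $5/6+\epsilon$ in the symmetric
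case. Austrin \cite{Austrin} improved these to $0.695$ and
$709/960+\epsilon < 0.739$, for problems of the form $\MaxCSP^+(f)$ and
under Khot's Unique Games Conjecture (UGC) \cite{Khot}. A proof of the
UGC has since been announced \cite{UGT}, which turns these into
NP-hardness results.

Dobzinski and Vondr\'ak \cite{DV} later obtained the optimal factor
$1/2+\epsilon$, also for symmetric functions, in a more permissive
setting. Their reduction starts from Unique-SAT, so it needs the
assumption $\mathrm{NP} \ne \mathrm{RP}$ in place of $\mathrm{P} \ne
\mathrm{NP}$. Moreover, their functions are evaluated by running a list
decoder on the whole input, and are not given as sums of local terms. To
our knowledge, Austrin's factors have remained the best ones both for
deterministic reductions from NP and for sums of submodular functions of
bounded arity.

\subsection{Our Results}

We improve both of Austrin's factors with a single construction.

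\begin{theorem}
  \label{thm:main}
  Assume the UGC. There are a constant $k$ and a symmetric submodular
  function $f: \{0,1\}^k \to \R^+$ such that $\MaxCSP^+(f)$ is NP-hard to
  approximate to within a factor $0.664$.
\end{theorem}

The hard instances belong to a classical family of submodular functions.
Given a directed network with capacities and a set $U$ of
\emph{terminals}, its \emph{terminal cut function} assigns to $S
\subseteq U$ the value of a maximum flow from $S$ to $U \setminus S$.

\begin{theorem}
  \label{thm:flow}
  Assume the UGC. It is NP-hard to approximate the maximum of the
  terminal cut function of a given network to within a factor $0.664$,
  even if this function is symmetric.
\end{theorem}

Our reductions are deterministic, and the proofs use no computer
calculations. The Unique Games Theorem of \cite{UGT} supplies exactly the
hypothesis of the two theorems. With it, the only remaining assumption
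needed to rule out a deterministic polynomial-time $0.664$-approximation
is $\mathrm{P} \ne \mathrm{NP}$.

We do not reach the factor $1/2$. For arbitrary succinctly represented
functions, and assuming $\mathrm{NP} \ne \mathrm{RP}$, the factor of
\cite{DV} is better than ours. Whether $1/2+\epsilon$ is hard for bounded
arity, or under deterministic reductions from NP, is left open.

\subsection{Our Approach}
\label{sec:approach}

Austrin looks for a submodular function which is large on the support of
a pairwise independent distribution and small on average. Pairwise
independence ensures, as in \cite{AM}, that assignments without
influential coordinates do no better than biased random ones. The
functions are found by solving linear programs.

We give up pairwise independence and begin with the dictatorship test for
maximum cut of Khot, Kindler, Mossel and O'Donnell \cite{KKMO}. It
compares a function on the hypercube at two nearly antipodal points. In
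this test a dictator scores almost twice as much as a random function,
which is the gap we would like. The trouble is that the majority function
scores almost as much as a dictator.

We remove this advantage by adding a second term to the objective. It is
the $L^1$-distance from the function being tested to the class of
functions with a small Lipschitz constant in the Hamming metric. This
distance is submodular, because Lipschitz functions are closed under
pointwise maximum and minimum. It is close to $1$ for a dictator, which
jumps from $-1$ to $1$ along an edge at every point. On the other hand, a
function with small influences becomes nearly Lipschitz once a little
noise is applied. Informally, the values are as follows.
\begin{center}
  \begin{tabular}{|l|ccc|}
    \hline
    & cut test & distance & total \\
    \hline
    dictator & $2$ & $1$ & $3$ \\
    random function & $1$ & $1$ & $2$ \\
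    majority & $2$ & $0$ & $2$ \\
    constant & $0$ & $0$ & $0$ \\
    \hline
  \end{tabular}
\end{center}
This leads to a factor $2/3+\epsilon$. The Majority Is Stablest theorem
\cite{MOO} lets us give the distance a slightly smaller weight, and the
factor drops to $0.664$. One constraint of our CSP reads two entire long
codes, so its arity is a very large constant.

Several ingredients are standard. The reduction from Unique Games is that
of \cite{KKMO}. The lattice argument for submodularity goes back to
Topkis \cite{Topkis}. Using hypercontractivity to control all influences
at once follows Kahn, Kalai and Linial \cite{KKL}. We also use McShane's
extension of Lipschitz functions \cite{McShane} and a layered network of
the kind used by Ishikawa \cite{Ishikawa}. The fact that dictators, unlike
majority, have a large jump next to every point is also behind the
hardness of vertex expansion due to Louis, Raghavendra and Vempala
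\cite{LRV}. Our contribution is the use of the distance to Lipschitz
functions as a submodular term of the objective, and its analysis.

\subsection{Organization}

Section~\ref{sec:notation} contains notation and the results that we
quote. Section~\ref{sec:hardness} states the general hardness theorem,
whose proof is in Appendix~\ref{sec:reduction}. We construct and analyze
the objective function in Section~\ref{sec:construction}, and we derive
Theorems~\ref{thm:main} and~\ref{thm:flow} in Section~\ref{sec:concrete}.

\section{Notation and Background}
\label{sec:notation}

From now on bits take the values $\pm1$, and a set is identified with the
string that is $1$ on its elements and $-1$ elsewhere. We write $\Omega =
\{-1,1\}^R$ and let $d(u,v)$ be the Hamming distance on $\Omega$. A
\emph{table} is a function $x: \Omega \to [-1,1]$. It is \emph{Boolean} if
its values are $\pm1$, and \emph{odd} if $x(-u) = -x(u)$ for all $u$. The
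$i$th \emph{dictator} is the table $\chi_i(u) = u_i$.

\subsection{Submodularity}

Let $\vee$ and $\wedge$ denote coordinatewise maximum and minimum. A
function $f$ on $\{-1,1\}^k$ is submodular if $f(x \vee y) + f(x \wedge
y) \le f(x) + f(y)$ for all $x,y$, and symmetric if $f(-x) = f(x)$ for
all $x$. Both properties are preserved by nonnegative linear
combinations. They also pass from $f$ to $x \mapsto f(x_C)$ for any tuple
$C$, with or without repeated entries, since $x \mapsto x_C$ commutes
with $\vee$, $\wedge$ and negation.

\subsection{Unique Games}

A Unique Games instance $\mathcal G$ with $R$ labels consists of a
bipartite graph $(A \cup B, E)$, in which all vertices of $A$ have the
same degree, and a permutation $\pi_e$ of $[R]$ for each edge $e$. A
labeling $\ell: A \cup B \to [R]$ satisfies $e = (a,b)$ if $\ell(b) =
\pi_e(\ell(a))$. Let $\val(\mathcal G)$ be the largest fraction of edges
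satisfied by a labeling. The UGC states that for every $\eta \in (0,1/2)$
there is an $R$ for which it is NP-hard to distinguish $\val(\mathcal G)
\ge 1-\eta$ from $\val(\mathcal G) \le \eta$. The regularity assumption is
without loss of generality \cite{KR}.

\subsection{Probability}

We give $\Omega$ the uniform measure and write $\ip{x}{y} = \E_u[x(u)y(u)]$
and $\|x\|_p = (\E_u|x(u)|^p)^{1/p}$. See \cite{OD} for the following
basic notions. Every $x: \Omega \to \R$ has a Fourier expansion $x(u) =
\sum_{S \subseteq [R]} \hat x(S) \prod_{i \in S} u_i$. For $\rho \in
[-1,1]$ the noise operator is
\begin{equation}
  \label{eq:noise}
  T_\rho x(u) = \sum_{v \in \Omega} x(v) \prod_{i=1}^R \frac{1+\rho u_i v_i}{2}.
\end{equation}
It is self-adjoint, maps tables to tables, and multiplies $\hat x(S)$ by
$\rho^{|S|}$.

Let $u^{\oplus i}$ be $u$ with its $i$th coordinate negated, and put
$\partial_i x(u) = (x(u) - x(u^{\oplus i}))/2$. The operator $\partial_i$
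commutes with $T_\rho$. The \emph{influence} of $i$ on $x$ is
$$
\Inf_i(x) = \|\partial_i x\|_2^2 = \sum_{S \ni i} \hat x(S)^2.
$$
It is a convex function of $x$. If $\phi: \R \to \R$ is $K$-Lipschitz then
$\Inf_i(\phi \circ x) \le K^2 \Inf_i(x)$. Since $j t^j \le 1/(1-t)$ for
$t \in [0,1)$ and integers $j \ge 0$, every table $x$ and every $\sigma
\in (0,1)$ satisfy
\begin{equation}
  \label{eq:totalinf}
  \sum_{i=1}^R \Inf_i(T_\sigma x)
  = \sum_S |S| \sigma^{2|S|} \hat x(S)^2 \le \frac{1}{1-\sigma^2}.
\end{equation}
We call a table $x$ \emph{$(\sigma,\tau)$-quasirandom} if
$\Inf_i(T_\sigma x) \le \tau$ for every $i$.

For $\rho \in (0,1)$ and $\mu \in [0,1]$, let $\Gamma_\rho(\mu) = \Pr[G_1
\le t,\ G_2 \le t]$. Here $G_1,G_2$ are standard Gaussians with
correlation $\rho$, and $t = \Phi^{-1}(\mu)$, where $\Phi$ is the standard
normal distribution function. We quote two theorems.

\begin{theorem}[Hypercontractivity \cite{Bonami}]
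  \label{thm:hyper}
  Let $\sigma \in (0,1)$ and $p = 1+\sigma^{-2}$. Then $\|T_\sigma g\|_p
  \le \|g\|_2$ for every $g: \Omega \to \R$.
\end{theorem}

\begin{theorem}[Majority Is Stablest \cite{MOO}]
  \label{thm:mis}
  For all $\rho \in (0,1)$ and $\epsilon > 0$ there is a $\tau > 0$ such
  that the following holds for every $R$. If $g: \Omega \to [0,1]$ has
  $\Inf_i(g) \le \tau$ for all $i$, then $\ip{g}{T_\rho g} \le
  \Gamma_\rho(\E[g]) + \epsilon$.
\end{theorem}

The following bound on $\Gamma_\rho$ is all that we will need.

\begin{lemma}
  \label{lem:gamma}
  For $\rho \in (0,1)$ and $\mu \in [0,1/2]$ we have $\Gamma_\rho(\mu) \le
  \left(1 - \frac{\arccos \rho}{\pi}\right)\mu$.
\end{lemma}

\begin{proof}
  Given $G_1 = t$, the variable $G_2$ is Gaussian with mean $\rho t$ and
  variance $1-\rho^2$. Hence
  $$
  \Gamma_\rho'(\mu) = 2 \Pr[G_2 \le t \mid G_1 = t]
  = 2\Phi\left(t\sqrt{\tfrac{1-\rho}{1+\rho}}\right),
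  $$
  which increases with $\mu$. So $\Gamma_\rho$ is convex, and as
  $\Gamma_\rho(0) = 0$ we get $\Gamma_\rho(\mu) \le 2\mu\,
  \Gamma_\rho(1/2)$. Sheppard's formula gives $\Gamma_\rho(1/2) = \frac12
  - \frac{\arccos\rho}{2\pi}$.
\end{proof}

\section{Hardness from Pairs of Long Codes}
\label{sec:hardness}

Our objective functions take two tables as input. A pair of Boolean
tables is a string of $k = 2^{R+1}$ bits, so such a function $f$,
restricted to Boolean tables, defines a problem $\MaxCSP^+(f)$. The values
of $f$ on other tables are used only in the analysis.

\begin{definition}
  Let $f(x,y) \in [0,3]$ be defined for all tables $x,y$. We call $f$
  \emph{separately concave} if it is concave in each argument when the
  other one is fixed. The \emph{completeness} of $f$ is
  $$
  c(f) = \min_{i \in [R]} f(\chi_i,\chi_i).
  $$
  The \emph{$(\sigma,\tau)$-soundness} of $f$ is
  $$
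  s_{\sigma,\tau}(f) = \sup\{\, f(x,x) : x \text{ is a
    $(\sigma,\tau)$-quasirandom table} \,\}.
  $$
\end{definition}

\begin{theorem}
  \label{thm:hardness}
  Let $\sigma,\tau,\epsilon \in (0,1)$ and $\eta = \epsilon\tau^2
  (1-\sigma^2)/12$. For every $R$ and every separately concave $f$ as
  above, there is a deterministic polynomial-time reduction from Unique
  Games instances $\mathcal G$ with $R$ labels to instances $F$ of
  $\MaxCSP^+(f)$ with the following properties.
  \begin{description}
  \item[Yes:] If $\val(\mathcal G) \ge 1-\eta$, then $\max F \ge c(f) -
    \epsilon$.
  \item[No:] If $\val(\mathcal G) \le \eta$, then $\max F \le
    s_{\sigma,\tau}(f) + \epsilon$.
  \end{description}
\end{theorem}

The proof is the argument of \cite{KKMO}, with Jensen's inequality in
place of bilinearity. It is given in full in
Appendix~\ref{sect:reductionproof}. The parameter $\eta$ does not depend on $R$.
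We therefore need a function $f$ for every $R$, together with a bound on
its soundness in which $\sigma$ and $\tau$ do not depend on $R$.

\section{The Construction}
\label{sec:construction}

We now carry out the plan of Section~\ref{sec:approach}.

\subsection{The Lipschitz Penalty}

\begin{definition}
  For a positive integer $D$, let $\Z_D$ be the set of tables $z$ with
  values in the grid $\{-1 + 2j/D : j = 0,\ldots,D\}$ such that
  $$
  |z(u) - z(v)| \le 2/D \quad \text{whenever } d(u,v) = 1.
  $$
  The \emph{penalty} of a table $x$ is $L(x) = \max_{z \in \Z_D}
  \ip{x}{z}$.
\end{definition}

For a Boolean table $X$ we have $|X(u) - z(u)| = 1 - X(u)z(u)$, so
\begin{equation}
  \label{eq:distance}
  1 - L(X) = \min_{z \in \Z_D} \|X - z\|_1 .
\end{equation}
This is the distance described in the introduction.

\begin{lemma}
  \label{lem:basic}
  The penalty has the following properties.
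  \begin{enumerate}
  \item $L$ is convex and takes values in $[0,1]$. It is unchanged if $x$
    is replaced by $-x$ or by $u \mapsto x(-u)$.
  \item $1-L$ is submodular on Boolean tables.
  \item $L(\chi_i) \le 1/D$ for every $i$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  The penalty is a maximum of linear functions that are bounded by $1$.
  The set $\Z_D$ is closed under negation and under composition with $u
  \mapsto -u$. This gives the first item.

  For the second, let $X,Y$ be Boolean tables, and let $z,w \in \Z_D$
  attain $L(X)$ and $L(Y)$. The tables $z \vee w$ and $z \wedge w$ are in
  $\Z_D$. By the rearrangement inequality for two terms,
  $$
  Xz + Yw \le (X \vee Y)(z \vee w) + (X \wedge Y)(z \wedge w)
  $$
  at every point of $\Omega$. Averaging gives $L(X) + L(Y) \le L(X \vee Y)
  + L(X \wedge Y)$.

  Finally, every $z \in \Z_D$ has $|\partial_i z| \le 1/D$ everywhere, so
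  $\ip{\chi_i}{z} = \ip{\chi_i}{\partial_i z} \le 1/D$.
\end{proof}

\subsection{Quasirandom Tables}

In contrast to dictators, quasirandom tables pay for everything that
survives a small amount of noise. The reason is the following lemma, whose
bound does not involve $R$.

\begin{lemma}
  \label{lem:lipschitz}
  Let $\sigma \in (0,1)$, $p = 1+\sigma^{-2}$ and $C =
  (1+\sigma)/(1-\sigma)$. For every table $g$ there is a $z \in \Z_D$ with
  $$
  \|T_\sigma g - z\|_1 \le \frac2D + 2\,(DC^D)^p \sum_{i=1}^R \Inf_i(g)^{p/2}.
  $$
\end{lemma}

\begin{proof}
  Let $h = T_\sigma g$ and $m_i = T_\sigma|\partial_i g|$. Then
  $|\partial_i h| = |T_\sigma \partial_i g| \le m_i$ everywhere. Changing
  one coordinate of $u$ multiplies each weight in \eqref{eq:noise} by at
  most $C$. Since $|\partial_i g|$ is nonnegative, it follows that
  \begin{equation}
    \label{eq:harnack}
    m_i(w) \le C^{d(u,w)}\, m_i(u) \quad \text{for all } u,w \in \Omega.
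  \end{equation}

  Call $u$ \emph{good} if $m_i(u) \le 1/(DC^D)$ for every $i$. By
  Theorem~\ref{thm:hyper} we have $\|m_i\|_p^p \le \Inf_i(g)^{p/2}$.
  Markov's inequality and a union bound over $i$ now give
  \begin{equation}
    \label{eq:good}
    \Pr_u[u \text{ is not good}] \le (DC^D)^p \sum_{i=1}^R \Inf_i(g)^{p/2}.
  \end{equation}

  We claim that every good $u$ and every $v \in \Omega$ satisfy
  \begin{equation}
    \label{eq:lip}
    |h(u) - h(v)| \le \frac2D\, d(u,v).
  \end{equation}
  If $d(u,v) > D$, this holds because $h$ takes values in $[-1,1]$.
  Otherwise, follow a shortest path from $u$ to $v$. Each point $w$ of the
  path is within distance $D$ of $u$. By \eqref{eq:harnack}, a step from
  $w$ in direction $i$ changes $h$ by
  $$
  2|\partial_i h(w)| \le 2m_i(w) \le 2C^D m_i(u) \le 2/D .
  $$
  This proves the claim.

  Define
  $$
  \tilde h(v) = \min\Bigl\{1,\ \min_{u \text{ good}}
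  \bigl(h(u) + \tfrac2D\, d(u,v)\bigr)\Bigr\},
  $$
  with $\tilde h = 1$ if no point is good. The function $\tilde h$ takes
  values in $[-1,1]$ and changes by at most $2/D$ along every edge. By
  \eqref{eq:lip} it agrees with $h$ at all good points.

  Let $z$ be $\tilde h$ rounded down to the grid. Two numbers that differ
  by at most one grid step still do so after rounding down, so $z \in
  \Z_D$. We have $|h - z| \le 2/D$ at good points and $|h - z| \le 2$ at
  all other points. The lemma follows from \eqref{eq:good}.
\end{proof}

\begin{lemma}
  \label{lem:penalty}
  For all $\sigma,\epsilon \in (0,1)$ and all $D$ there is a $\tau > 0$
  such that, for every $R$, every $(\sigma,\tau)$-quasirandom table $x$
  satisfies
  $$
  \|T_\sigma x\|_1 \le L(x) + 2/D + 2\epsilon .
  $$
\end{lemma}

\begin{proof}
  Let $y = T_\sigma x$, and let $g = \max\{-1,\min\{1,y/\epsilon\}\}$ be a
  soft version of the sign of $y$. Then $|y| \le yg + \epsilon$
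  everywhere, and $\Inf_i(g) \le \epsilon^{-2}\Inf_i(y)$. Take $p$ and $C$
  as in Lemma~\ref{lem:lipschitz}. Since $p > 2$, quasirandomness and
  \eqref{eq:totalinf} give
  $$
  \sum_i \Inf_i(g)^{p/2}
  \le \epsilon^{-p}\, \tau^{p/2-1} \sum_i \Inf_i(y)
  \le \frac{\epsilon^{-p}\, \tau^{p/2-1}}{1-\sigma^2}.
  $$
  Choose $\tau$ so small that the right-hand side is at most
  $\epsilon/(2(DC^D)^p)$. Lemma~\ref{lem:lipschitz} then provides a $z \in
  \Z_D$ with $\|T_\sigma g - z\|_1 \le 2/D + \epsilon$. Using $|x| \le 1$,
  we conclude that
  \[
  \|y\|_1 \le \ip{y}{g} + \epsilon
  = \ip{x}{T_\sigma g} + \epsilon
  \le \ip{x}{z} + 2/D + 2\epsilon
  \le L(x) + 2/D + 2\epsilon. \qedhere
  \]
\end{proof}

\subsection{The Objective Function}

\begin{definition}
  For $\rho \in (0,1)$, $\lambda \in [0,1]$ and a positive integer $D$,
  define
  $$
  f_{\rho,\lambda,D}(x,y) = 1 - \ip{x}{T_{-\rho}\,y}
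  + \lambda\left(1 - \frac{L(x) + L(y)}{2}\right).
  $$
\end{definition}

\begin{lemma}
  \label{lem:objective}
  The function $f = f_{\rho,\lambda,D}$ takes values in $[0,3]$, is
  separately concave, and has $c(f) \ge 1+\rho+\lambda-1/D$. Its
  restriction to pairs of Boolean tables is symmetric and submodular.
\end{lemma}

\begin{proof}
  The term $1 - \ip{x}{T_{-\rho}\,y}$ lies in $[0,2]$, is affine in each
  argument, and equals $1+\rho$ at $x = y = \chi_i$. For Boolean tables,
  \begin{equation}
    \label{eq:cut}
    1 - \ip{X}{T_{-\rho}\,Y} = 2\Pr[X(u) \ne Y(v)],
  \end{equation}
  where the pair $(u,v)$ has probability $2^{-R}\prod_i \frac{1-\rho u_i
  v_i}{2}$. This is the cut function of an undirected graph with
  nonnegative weights, so it is symmetric and submodular. The required
  properties of the other term are in Lemma~\ref{lem:basic}.
\end{proof}

It remains to show that, for a quasirandom table, the penalty cancels any
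gain in the cut test.

\begin{lemma}
  \label{lem:soundness}
  Let $\rho,\epsilon \in (0,1)$, let $1 - \frac{\arccos\rho}{\pi} \le
  \lambda \le 1$, and let $D \ge 1/\epsilon$. There are $\sigma,\tau \in
  (0,1)$ such that for every $R$,
  $$
  s_{\sigma,\tau}(f_{\rho,\lambda,D}) \le 1 + \lambda + 7\epsilon .
  $$
\end{lemma}

\begin{proof}
  Let $\sigma = 1 - \epsilon(1-\rho)/2$. Let $\tau \in (0,1)$ be small
  enough for both Theorem~\ref{thm:mis} (with $\rho,\epsilon$) and
  Lemma~\ref{lem:penalty} (with $\sigma,\epsilon,D$). Fix a
  $(\sigma,\tau)$-quasirandom table $x$. We must show that
  \begin{equation}
    \label{eq:goal}
    -\ip{x}{T_{-\rho}\,x} \le \lambda L(x) + 7\epsilon .
  \end{equation}

  We first pass to the odd table $w(u) = (x(u) - x(-u))/2$. Its Fourier
  expansion consists of the terms of $x$ of odd degree. Hence $w$ is
  $(\sigma,\tau)$-quasirandom, and
  \begin{equation}
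    \label{eq:step1}
    -\ip{x}{T_{-\rho}\,x}
    = \sum_{|S| \text{ odd}} \rho^{|S|}\hat x(S)^2
    - \sum_{|S| \text{ even}} \rho^{|S|}\hat x(S)^2
    \le \ip{w}{T_\rho w}.
  \end{equation}
  Also $L(w) \le L(x)$, by the first item of Lemma~\ref{lem:basic}.

  Next let $y = T_\sigma w$, which is again odd. For every integer $j \ge
  0$ we have
  $$
  \rho^j(1-\sigma^{2j}) \le 2(1-\sigma)\, j\rho^j
  \le \frac{2(1-\sigma)}{1-\rho} = \epsilon .
  $$
  Since $\sum_S \hat w(S)^2 \le 1$, this gives
  \begin{equation}
    \label{eq:step2}
    \ip{w}{T_\rho w} \le \ip{y}{T_\rho y} + \epsilon .
  \end{equation}

  Write $y = y^+ - y^-$ with $y^\pm = \max\{\pm y,0\}$. As $y$ is odd,
  $y^-(u) = y^+(-u)$. Thus $\ip{y^-}{T_\rho y^-} = \ip{y^+}{T_\rho y^+}$,
  and the mean $\mu = \E[y^+]$ equals $\|y\|_1/2 \le 1/2$. The function
  $y^+$ takes values in $[0,1]$ and has $\Inf_i(y^+) \le \Inf_i(y) \le
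  \tau$ for all $i$. We drop the term $-2\ip{y^+}{T_\rho y^-} \le 0$ and
  apply Theorem~\ref{thm:mis} and Lemma~\ref{lem:gamma} to get
  \begin{equation}
    \label{eq:step3}
    \ip{y}{T_\rho y} \le 2\ip{y^+}{T_\rho y^+}
    \le 2\Gamma_\rho(\mu) + 2\epsilon
    \le \lambda\|y\|_1 + 2\epsilon .
  \end{equation}

  Finally, Lemma~\ref{lem:penalty} applied to $w$ shows that
  $$
  \|y\|_1 \le L(w) + 2/D + 2\epsilon \le L(x) + 4\epsilon .
  $$
  Combining this with \eqref{eq:step1}, \eqref{eq:step2} and
  \eqref{eq:step3} proves \eqref{eq:goal}.
\end{proof}

When $\lambda = 1$, inequality \eqref{eq:step3} follows directly from
$|T_\rho y| \le 1$. Taking $\rho$ close to $1$, one obtains the factor
$2/3+\epsilon$ with hypercontractivity as the only analytic tool.

\section{Concrete Bounds}
\label{sec:concrete}

The previous two sections give hardness for every factor larger than
$(1+\lambda)/(1+\rho+\lambda)$, provided that $1 - \frac{\arccos\rho}{\pi}
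\le \lambda \le 1$. We now fix the parameters.

\subsection{Symmetric Functions of Bounded Arity}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Take
  $$
  \rho = 0.987, \qquad \lambda = 0.95, \qquad \epsilon = 10^{-5}, \qquad
  D = 10^5 .
  $$
  Since $\cos(0.16) \ge 1 - 0.16^2/2 = 0.9872 > \rho$, we have
  $\arccos\rho > 0.16 > 0.05\pi$. So Lemma~\ref{lem:soundness} applies, and
  it provides $\sigma$ and $\tau$. Let $\eta$ be as in
  Theorem~\ref{thm:hardness}, and let $R$ be the number of labels that the
  UGC provides for this $\eta$.

  Let $f$ be the restriction of $f_{\rho,\lambda,D}$ to pairs of Boolean
  tables on $\{-1,1\}^R$. By Lemma~\ref{lem:objective}, it is a
  nonnegative symmetric submodular function of $k = 2^{R+1}$ bits. By
  Theorem~\ref{thm:hardness} and Lemmas~\ref{lem:objective}
  and~\ref{lem:soundness}, it is NP-hard to distinguish instances $F$ of
  $\MaxCSP^+(f)$ with
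  $$
  \max F \ge 1+\rho+\lambda-2\epsilon = 2.93698
  $$
  from instances with
  $$
  \max F \le 1+\lambda+8\epsilon = 1.95008 .
  $$
  As $0.664 \cdot 2.93698 > 1.9501$, a $0.664$-approximation would
  distinguish the two cases.
\end{proof}

\subsection{Terminal Cut Functions}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
  We realize each instance $F$ of the preceding problem as a terminal cut
  function. The terminals are the variables of $F$. A \emph{cut} gives
  every node of the network a value $\pm1$, and its capacity is the total
  capacity of the arcs from nodes of value $1$ to nodes of value $-1$. By
  the max-flow min-cut theorem, the terminal cut function at an assignment
  is the least capacity of a cut extending that assignment. An
  \emph{edge} will mean two opposite arcs of equal capacity. It
  contributes this capacity exactly when its ends have different values.

  The function $F$ is a nonnegative combination of terms of the form
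  \eqref{eq:cut} and terms $1 - L(X)$, where $X$ is a table of variables.
  Terms of the first kind are represented by edges between terminals.

  For a term $\beta(1 - L(X))$, add new nodes $(u,j)$ for $u \in \Omega$
  and $j \in [D]$. Join $(u,j)$ to the terminal $X(u)$ by an edge of
  capacity $2\beta/(D2^R)$. For all $j < D$ and all $u,v$ with $d(u,v) \le
  1$, including $u = v$, add a \emph{heavy} arc of capacity $4$ from
  $(u,j+1)$ to $(v,j)$.

  A choice of values for the new nodes cuts no heavy arc if and only if
  there are levels $l(u) \in \{0,\ldots,D\}$ such that $(u,j)$ has value
  $1$ exactly when $j \le l(u)$, and the levels of adjacent points differ
  by at most one. These choices correspond bijectively to the tables $z =
  -1 + 2l/D$ in $\Z_D$. For such a choice, the number of cut edges between
  $X(u)$ and the nodes $(u,j)$ is $\frac D2|X(u) - z(u)|$. The new edges
  therefore contribute $\beta\|X-z\|_1$, and by \eqref{eq:distance} the
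  minimum of this over $z$ is $\beta(1-L(X))$.

  Different terms use disjoint sets of new nodes. So among the cuts that
  extend a given assignment and cut no heavy arc, the least capacity is
  the value of $F$. This value is at most $3$, so cutting a heavy arc
  never helps. Hence the terminal cut function is $F$, which is symmetric.
  The network has rational capacities and is built in polynomial time.
\end{proof}

\appendix

\section{Proof of Theorem~\ref{thm:hardness}}
\label{sec:reduction}
\label{sect:reductionproof}

\subsection{The Reduction}

Let $\mathcal G$ be a Unique Games instance with graph $(A \cup B,E)$. The
CSP has one variable for each pair $(b,u) \in B \times \Omega$, so an
assignment is a family of Boolean tables $(X_b)_{b \in B}$.

For a permutation $\pi$ of $[R]$ and $u \in \Omega$, define $u^\pi \in
\Omega$ by $(u^\pi)_{\pi(i)} = u_i$. For an edge $e = (a,b)$ let $X_e(u) =
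X_b(u^{\pi_e})$. The entries of $X_e$ are variables of the CSP, and
\begin{equation}
  \label{eq:relabel}
  \Inf_i(T_\sigma X_e) = \Inf_{\pi_e(i)}(T_\sigma X_b).
\end{equation}
For every $a \in A$ and every ordered pair $(e,e')$ of edges at $a$,
including $e = e'$, we add the constraint $f(X_e,X_{e'})$. Since $R$ is
fixed, this takes polynomial time. All vertices of $A$ have the same
degree, so the objective is
$$
F = \E_{a}\ \E_{e,e'}\ f(X_e,X_{e'}),
$$
where $a \in A$ is uniform and $e,e'$ are independent uniform edges at
$a$. Each of $e$ and $e'$ is then uniformly distributed in $E$.

\subsection{Completeness}

Suppose that $\ell$ satisfies at least a $1-\eta$ fraction of the edges,
and let $X_b = \chi_{\ell(b)}$. If $e = (a,b)$ is satisfied then $X_e =
\chi_{\ell(a)}$. Both $e$ and $e'$ are satisfied with probability at least
$1-2\eta$. As $f$ takes values in $[0,3]$,
$$
F \ge (1-2\eta)\,c(f) \ge c(f) - 6\eta \ge c(f) - \epsilon .
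$$

\subsection{Soundness}

Suppose that some assignment has $F > s_{\sigma,\tau}(f) + \epsilon$. We
show that $\val(\mathcal G) > \eta$.

For $a \in A$, let the table $x_a = \E_e[X_e]$ be the average over the
edges at $a$. The edges $e$ and $e'$ are independent given $a$, so
Jensen's inequality in each argument of $f$ gives $F \le \E_a
f(x_a,x_a)$. Call $a$ \emph{active} if $x_a$ is not
$(\sigma,\tau)$-quasirandom. Then
$$
F \le s_{\sigma,\tau}(f) + 3\Pr_a[a \text{ is active}],
$$
so more than an $\epsilon/3$ fraction of $A$ is active.

Give each active $a$ a label $\ell(a)$ with $\Inf_{\ell(a)}(T_\sigma x_a) >
\tau$. For $b \in B$ let
$$
J_b = \{\, j \in [R] : \Inf_j(T_\sigma X_b) \ge \tau/2 \,\}.
$$
By \eqref{eq:totalinf} we have $|J_b| \le 2/(\tau(1-\sigma^2))$. If $J_b$
is nonempty, choose $\ell(b)$ uniformly from it. Label all remaining
vertices arbitrarily.

Fix an active $a$. By the convexity of influences and \eqref{eq:relabel},
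$$
\tau < \Inf_{\ell(a)}(T_\sigma x_a)
\le \E_{e=(a,b)} \Inf_{\pi_e(\ell(a))}(T_\sigma X_b).
$$
The influences of a table are at most $1$, so at least a $\tau/2$ fraction
of the edges $e = (a,b)$ at $a$ have $\pi_e(\ell(a)) \in J_b$. Each such
edge is satisfied with probability at least $\tau(1-\sigma^2)/2$. The
expected fraction of satisfied edges therefore exceeds
$$
\frac\epsilon3 \cdot \frac\tau2 \cdot \frac{\tau(1-\sigma^2)}{2} = \eta ,
$$
which completes the proof. \qed

\end{document}
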